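\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\at}[1]{a^{(#1)}}
\newcommand{\wt}[1]{w^{(#1)}}
\newcommand{\vt}[1]{v^{(#1)}}

\title{Less Data, Fewer Tools: a short proof of 2-phase convergence via label imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the main theorem of \citet{liu2026less}, in which a quadratic neuron learns a 2-sparse parity in dimension $d$ by repeating $N$ samples and then switching to population gradients.
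The original argument relies on hypercontractivity, the matrix Bernstein inequality and a spectral analysis of the normalized update.
Ours uses variance computations and the inequalities of Markov and Cantelli.
It rests on two observations: the imbalance of the labels already supplies the required sampling bias, and only two coordinates of the inner weight have to be tracked closely.
The proof recovers the full statement and removes a logarithmic factor, giving $O((Nd)^{1/4}\log(d/\varepsilon))$ steps with constant probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Repeating a small dataset can train a network faster than drawing on a large one.
This has been seen on algorithmic tasks \citep{charton2024emergent} and in the fine-tuning of language models \citep{kopiczko2026data}.
\citet{liu2026less} call it the \emph{small-vs-large gap} and trace it to sampling bias: the fluctuations of a small dataset enlarge the outer layer, and a larger outer layer makes the inner layer learn faster.

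Their main theorem quantifies this mechanism for one quadratic neuron and a 2-sparse parity.
The mechanism is simple, but the proof is developed over eleven lemmas.
Most of the effort goes into showing that the initial bias has the right size and sign, and that the inner weight stays almost still while the outer weight grows.

This work reproves the theorem from first principles, with one lemma for the random draw and one for each phase.
The savings come from three places:
\begin{itemize}[leftmargin=*]
\item \textbf{Conditioning on the labels.}
The conditional mean of the initial bias is the average label plus the population signal.
The average label is symmetric and of order $N^{-1/2}$, so a variance bound gives the size and the sign of the bias together.
This replaces hypercontractivity and the interpolation argument for one-sided tails.

\item \textbf{Tracking two coordinates.}
We allow the inner weight to move a constant distance, and ask only that its two relevant coordinates stay positive and of order at least $d^{-1/2}$.
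Each of them is driven by a single row of the empirical moment matrix.
For the matrix as a whole the Frobenius norm is then good enough, and no matrix concentration is needed.

\item \textbf{Postponing normalization.}
For the unnormalized weight, the bias is nondecreasing by a one-line expansion.
This replaces the spectral analysis of the Rayleigh quotient and the perturbation bound for the projection onto the sphere.
\end{itemize}
Section~\ref{sec:result} states the result, and Appendix~\ref{app:proof} contains the complete proof.

\section{Related work}
\label{sec:related}

The theorem is due to \citet{liu2026less}, and theirs is the only earlier proof we know.
We keep their overall plan: on an event of constant probability the outer weight grows linearly in the first phase, and the second phase is a power iteration.
Our contraction estimate for the second phase is the textbook one, which they also use.
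The difference lies in how the event is obtained and how the first phase is controlled.

The benefits of reusing data have also been analyzed for single- and multi-index models \citep{dandi2024benefits}.
For a quadratic activation without a trainable outer weight, \citet{kovacevic2026full} likewise treat full-batch training on the correlation loss as a power method.
We use no results from these works.

The individual techniques below are standard.
Deferring normalization is familiar from analyses of Oja's algorithm, such as that of \citet{jain2016streaming}.
Our one-line expansion is the descent lemma of smooth optimization \citep{nesterov2004introductory}, applied to a quadratic.
Bounding a sum of signs from below through the variance of its square is the fourth moment method \citep{berger1997fourth}.

\section{Setup}
\label{sec:setup}

\paragraph{Task and model}
The setting is that of \citet{liu2026less}.
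Let $d\ge3$, let $x$ be uniform on $\{\pm1\}^d$, and let $y=x_1x_2$.
The neuron $f(x)=\frac a2(w^\top x)^2$ is trained on the loss $-yf(x)$; a constant added to $f$ would not change any gradient.
Given $N$ i.i.d.\ samples $(x^{(s)},y^{(s)})$, put
\[
\hM:=\frac1N\sum_{s=1}^N y^{(s)}x^{(s)}x^{(s)\top},
\qquad
M:=\E[yxx^\top]=e_1e_2^\top+e_2e_1^\top .
\]
We prove convergence to the minimizer $w^\star:=(e_1+e_2)/\sqrt2$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

\paragraph{2-phase training}
The initial weights $\wt0\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $\at0\sim\mathcal N(0,1/m)$, with $m\ge1$, are independent of each other and of the data.
A projected gradient step with learning rate $\eta>0$ is
\begin{equation}
\label{eq:updates}
\at{t+1}=\mathrm{clip}_{[-1,1]}\Big(\at t+\frac\eta2(\wt t)^\top A\wt t\Big),
\qquad
\wt{t+1}=\frac{(I+\eta\at tA)\wt t}{\|(I+\eta\at tA)\wt t\|}.
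\end{equation}
Phase 1 takes $A=\hM$ and lasts $T_1:=\min\{t\ge0:|\at t|\ge a_\star\}$ steps.
Phase 2 takes $A=M$ and lasts $T_2:=\min\{k\ge0:\|\wt{T_1+k}-w^\star\|\le\sqrt\varepsilon\}$ steps, where $\varepsilon\in(0,1)$.

\section{2-phase convergence from label imbalance}
\label{sec:result}

\begin{theorem}[2-phase training, without the logarithmic loss]
\label{thm:main}
There are universal constants $c,p>0$ with the following property.
Let $N\ge d$ and
\[
0<a_\star\le\frac{c}{(1+\eta)^2(Nd)^{1/4}}.
\]
With probability at least $p$ over the initial weights and the samples,
\begin{equation}
\label{eq:main}
T_1\le\Big\lceil\frac{32\,a_\star\sqrt N}{\eta}\Big\rceil,
\qquad
T_2\le\Big\lceil\frac1{\eta a_\star}\log\frac{64d}{\varepsilon}\Big\rceil .
\end{equation}
For $\eta=\Theta(1)$ and the largest allowed $a_\star$, this gives $T_1+T_2=O\big((Nd)^{1/4}\log(d/\varepsilon)\big)$.
\end{theorem}

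Theorem~\ref{thm:main} contains Theorem 1 of \citet{liu2026less}, both as stated for $\eta=\Theta(1)$ and as restated in their appendix for $\eta\le1/2$.
They assume $m>d$, $d\le N\le d^2$ and $a_\star\lesssim(Nd)^{-1/4}\log^{-1/2}(d/\delta)$, and obtain \eqref{eq:main} up to constants with probability $p_{\mathrm{all}}-\delta$, for a universal $p_{\mathrm{all}}>0$.
Since $\log(d/\delta)>1$, our range of $a_\star$ covers theirs.\footnote{As in their proof, the constant in the condition on $a_\star$ is taken small, and step counts are rounded up. Any other constant $C$ can be accommodated by taking $p_{\mathrm{all}}\le\min\{p,\exp(-C^2(1+\eta)^4/c^2)\}$. The claim is then vacuous for $\delta\ge p_{\mathrm{all}}$, and for smaller $\delta$ we have $C\log^{-1/2}(d/\delta)\le c/(1+\eta)^2$.}
Here the parameter $\delta$ disappears, along with the factor $\log^{1/2}(d/\delta)$ in their total number of steps.

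\medskip
\noindent\textit{Proof sketch.}
Suppose that $a$ starts positive and that $w_1,w_2\gtrsim d^{-1/2}$.
Given the labels, the bias $w^\top\hM w$ has mean $\bar y+2w_1w_2\ge\bar y$, where $\bar y$ is the average label, and variance $O(1/N)$.
It is therefore $\gtrsim N^{-1/2}$ with constant probability.
Gradient steps preserve this order of magnitude, so $a$ reaches $a_\star$ within about $a_\star\sqrt N/\eta$ steps.
The effective step sizes $\eta\at t$ of Phase 1 thus add up to $O(a_\star^2\sqrt N+\eta a_\star)$, a small multiple of $d^{-1/2}$.
The first two rows of $\hM$ have norm $O(1)$, so $w_1,w_2\gtrsim d^{-1/2}$ still holds at the switch.
From then on $a$ cannot decrease, and the power iteration contracts by a factor $1+\eta a_\star$ per step.

\medskip
The same proof applies when the labels carry no information, and gives Corollary 2 of \citet{liu2026less}.

\begin{corollary}[Random labels in Phase 1]
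\label{cor:random}
Let $N\ge d$, and let the Phase 1 labels be i.i.d.\ uniform signs, independent of everything else.
For $a_\star=c/((1+\eta)^2\sqrt d)$, the bounds \eqref{eq:main} hold with probability at least $p$.
In particular, for $\eta=O(1)$,
\[
T_1+T_2=O\Big(\frac{\sqrt N}{\eta\sqrt d}+\frac{\sqrt d}{\eta}\log\frac d\varepsilon\Big).
\]
\end{corollary}

\section{Discussions}
\label{sec:discussions}

\paragraph{Is label imbalance the only source of bias?}
We claim only that it suffices for the theorem.
The average label accounts for the diagonal of $\hM$, and the off-diagonal entries fluctuate as well.
Indeed, \citet{liu2026less} observe a speedup even on datasets with balanced labels.

\paragraph{What the upper bound does not show}
\citet{liu2026less} compare their theorem with an $O(\sqrt m\log(d/\varepsilon))$ bound for training on the population alone.
That baseline is loose for large $m$, because $a$ also grows under population gradients.
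Take $\eta\le1$, assume the constant-probability event (G1) below, and run population updates from the start.
With $r$ as in the proof of Lemma~\ref{lem:phase2} and $b:=(w_1-w_2)/(w_1+w_2)$, we have $w^\top Mw=(1-b^2)/(1+r^2)$.
Neither $|b|$ nor $r$ increases, so $w^\top Mw\ge1/(2d)$ throughout.
Hence $a\ge d^{-1/2}$ after $\lceil4\sqrt d/\eta\rceil$ steps, and the contraction of $r$ gives convergence in $O(\eta^{-1}\sqrt d\log(d/\varepsilon))$ steps for every $m$.
As $\sqrt d\le(Nd)^{1/4}$, neither version of the theorem by itself separates the two training schemes.
A separation would need a sharper analysis of 2-phase training.

\appendix

\section{Proof details}
\label{app:proof}

We make no attempt to optimize constants.

\subsection{A good start has constant probability}

Besides Markov's inequality, we use two elementary facts.
The first is Cantelli's inequality: for $\lambda>0$,
\begin{equation}
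\label{eq:cantelli}
\Pr[X\ge\E X-\lambda]\ge\frac{\lambda^2}{\lambda^2+\Var(X)}.
\end{equation}
It follows by applying Cauchy--Schwarz to $\lambda\le\E[Y\mathbf 1_{Y\ge0}]$, where $Y=X-\E X+\lambda$.
The second comes from expanding the square of a sum $S=\sum_i b_i\xi_i$ with independent uniform signs $\xi_i$:
\begin{equation}
\label{eq:signs}
\E[S^2]=\|b\|^2,
\qquad
\Var(S^2)=4\sum_{i<j}b_i^2b_j^2\le2\|b\|^4 .
\end{equation}

\begin{lemma}[Good start]
\label{lem:start}
Let $N\ge d$ and $K=2500$.
With probability at least $p:=10^{-6}$, all of the following hold:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=*]
\item $0<\at0\le1$ and $\wt0_1,\wt0_2\ge\frac1{2\sqrt d}$;
\item $(\wt0)^\top\hM\wt0\ge\frac1{4\sqrt N}$;
\item $\|\hM e_1\|,\|\hM e_2\|\le K$ and $\|\hM\|\le K\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the weights.}
Write $\wt0=g/\|g\|$ with $g$ standard Gaussian.
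The four events
\[
g_1\in[1,2],\qquad g_2\in[1,2],\qquad \sum_{i\ge3}g_i^2\le2(d-2),\qquad \at0\in(0,1]
\]
are independent, with probabilities at least $\frac18,\frac18,\frac12,\frac13$ (the third by Markov's inequality).
Together they give $\|g\|^2\le2d+4\le4d$, and hence (G1).
So (G1) has probability at least $1/384$.

\smallskip
\noindent\textbf{Step 2: the bias.}
Fix initial weights satisfying (G1), and write $w=\wt0$ and $\bar y=\frac1N\sum_sy^{(s)}$.
Given its label $y$, a sample has $x_2=yx_1$, while $x_1,x_3,\dots,x_d$ are independent uniform signs.
Thus
\[
w^\top x=(w_1+yw_2)x_1+\sum_{i\ge3}w_ix_i
\]
is a sum as in \eqref{eq:signs}, with $\|b\|^2=1+2yw_1w_2\le2$.
The samples remain independent given all the labels, so $q:=w^\top\hM w=\frac1N\sum_sy^{(s)}(w^\top x^{(s)})^2$ satisfies
\[
\E[q\mid\text{labels}]=\bar y+2w_1w_2\ge\bar y,
\qquad
\Var(q\mid\text{labels})\le\frac8N .
\]
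By \eqref{eq:signs} again, $N\bar y^2$ has mean $1$ and variance at most $2$.
Two applications of \eqref{eq:cantelli} give
\[
\Pr\Big[q\ge\bar y-\frac1{4\sqrt N}\ \Big|\ \text{labels}\Big]\ge\frac1{129},
\qquad
\Pr\Big[N\bar y^2\ge\frac14\Big]\ge\frac9{41}>\frac15 .
\]
Since $\bar y$ is symmetric, $\bar y\ge\frac1{2\sqrt N}$ with probability at least $1/10$.
Hence (G1) and (G2) hold together with probability at least $(384\cdot10\cdot129)^{-1}\ge2p$.

\smallskip
\noindent\textbf{Step 3: the rows.}
Each entry $\hM_{ij}$ is an average of $N$ independent signs with mean $M_{ij}$, so $\E[\hM_{ij}^2]\le M_{ij}^2+1/N$.
Therefore $\E\|\hM e_i\|^2\le1+d/N\le2$ for every $i$, and
\[
R:=\|\hM e_1\|^2+\|\hM e_2\|^2+\frac1d\|\hM\|_F^2
\]
has mean at most $6$.
By Markov's inequality, $\Pr[R>K^2]\le6/K^2\le p$.
As $R\le K^2$ implies (G3), all three conditions hold with probability at least $2p-p$.
\end{proof}

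\subsection{Analysis of Phase 1}

The rest of the proof is deterministic.
In both phases we follow the unnormalized weight
\[
\vt0:=\wt0,
\qquad
\vt{t+1}:=(I+\eta\at tA)\vt t .
\]
Its first coordinate will be seen to stay positive, so \eqref{eq:updates} is well defined and $\wt t=\vt t/\|\vt t\|$.

\begin{lemma}[The outer weight grows and two coordinates survive]
\label{lem:phase1}
Assume \textup{(G1)--(G3)} for some $K>0$, and let $0<a_\star\le1$.
Put $\tau:=\lceil32a_\star\sqrt N/\eta\rceil$ and $\rho:=\eta a_\star K\sqrt d$.
If $\rho\tau\le1/8$, then $T_1\le\tau$ and
\begin{equation}
\label{eq:handoff}
a_\star\le\at{T_1}\le1,
\qquad
\|\vt{T_1}\|\le2,
\qquad
\vt{T_1}_1,\vt{T_1}_2\ge\frac1{4\sqrt d}.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that, for $0\le t\le\min\{T_1,\tau\}$,
\begin{align*}
&\text{(i)}\ \ \|\vt t\|\le1+2\rho t,
&&\text{(ii)}\ \ \vt t_1,\vt t_2\ge\frac{1/2-2\rho t}{\sqrt d},\\
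&\text{(iii)}\ \ (\vt t)^\top\hM\vt t\ge\frac1{4\sqrt N},
&&\text{(iv)}\ \ \min\Big\{1,\frac{\eta t}{32\sqrt N}\Big\}\le\at t\le1 .
\end{align*}
At $t=0$ these follow from (G1) and (G2).
Suppose they hold at some $t<\min\{T_1,\tau\}$.
Write $v=\vt t$, $z=\hM v$ and $h=\eta\at t$, so that $\vt{t+1}=v+hz$, $\|v\|\le2$ and $0\le h\le\eta a_\star$.
By (G3) and the symmetry of $\hM$,
\[
\|hz\|\le2\rho,
\qquad
|hz_i|\le h\|\hM e_i\|\,\|v\|\le\frac{2\rho}{\sqrt d}\quad(i=1,2),
\]
which gives (i) and (ii) at time $t+1$.
Since $h\|\hM\|\le\rho\le1/8$, (iii) follows from
\[
(v+hz)^\top\hM(v+hz)-v^\top\hM v=2h\|z\|^2+h^2z^\top\hM z\ge h(2-\rho)\|z\|^2\ge0 .
\]
Finally, the increment of $a$ before clipping is $\frac\eta2\,v^\top\hM v/\|v\|^2\ge\frac{\eta}{32\sqrt N}$, which gives (iv).

If $T_1>\tau$, then (iv) yields $\at\tau\ge a_\star$, contradicting the definition of $T_1$.
So $T_1\le\tau$, and \eqref{eq:handoff} follows from that definition and from (i), (ii) and (iv) at $t=T_1$.
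\end{proof}

\subsection{Analysis of Phase 2}

\begin{lemma}[Power iteration]
\label{lem:phase2}
If \eqref{eq:handoff} holds and $(1+\eta)^2a_\star\le1$, then for every $k\ge0$,
\[
\|\wt{T_1+k}-w^\star\|^2\le64d\,e^{-\eta a_\star k}.
\]
\end{lemma}

\begin{proof}
Write $h=\eta a$.
A population step adds $hv_2$ to $v_1$, adds $hv_1$ to $v_2$, and adds $\eta w_1w_2$ to $a$ before clipping.
By \eqref{eq:handoff} and induction, none of $a,v_1,v_2$ ever decreases.
In particular, $\eta a_\star\le h\le\eta$ throughout.

Decompose $v=\alpha w^\star+v_\perp$ with $v_\perp\perp w^\star$, and let $r:=\|v_\perp\|/\alpha$.
Here $\alpha=(v_1+v_2)/\sqrt2>0$, and $r\le8\sqrt d$ at time $T_1$ by \eqref{eq:handoff}.
The matrix $M$ has eigenvalue $1$ on $w^\star$, and eigenvalues $-1$ and $0$ on the orthogonal complement.
Each step therefore multiplies $r$ by at most
\[
\frac{\max\{1,h-1\}}{1+h}\le\frac1{1+\eta a_\star}.
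\]
This inequality is immediate for $h\le2$.
For $h>2$ it follows from $(h-1)(1+\eta a_\star)\le h-1+\eta^2a_\star\le h$.

If $\theta$ is the angle between $w$ and $w^\star$, then $\|w-w^\star\|\le\theta\le\tan\theta=r$.
After $k$ steps the squared distance is thus at most $64d(1+\eta a_\star)^{-2k}$.
The claim follows because $(1+u)^2\ge e^u$ for $u\in[0,1]$.
\end{proof}

\subsection{Combining both phases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=10^{-5}$ and work on the event of Lemma~\ref{lem:start}.
We have $(1+\eta)^2a_\star\le1$, and since $\sqrt d\le(Nd)^{1/4}$,
\[
\rho\tau\le K\big(32a_\star^2\sqrt{Nd}+\eta a_\star\sqrt d\big)\le K(32c^2+c)\le\frac18 .
\]
Lemma~\ref{lem:phase1} gives the bound on $T_1$, and Lemma~\ref{lem:phase2} gives the bound on $T_2$.
For $\eta=\Theta(1)$ and the largest allowed $a_\star$, these are $O((N/d)^{1/4})$ and $O((Nd)^{1/4}\log(d/\varepsilon))$ respectively.
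\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}: random labels}

\begin{proof}
In Step 2 of Lemma~\ref{lem:start}, conditioning on the labels now has no effect on the inputs.
So $q$ has conditional mean $\bar y$ and conditional variance at most $2/N$, and the same probability bounds hold.
In Step 3 the entries of $\hM$ have mean zero, so $\E R\le3d/N$.
Thus (G1)--(G3) hold with probability at least $p$, with $K\sqrt{d/N}$ in place of $K=2500$.
With this smaller value in Lemma~\ref{lem:phase1} and $a_\star=c/((1+\eta)^2\sqrt d)$,
\[
\rho\tau\le K\Big(32a_\star^2d+\frac{\eta a_\star d}{\sqrt N}\Big)\le K(32c^2+c)\le\frac18 .
\]
Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} now give \eqref{eq:main} as before.
\end{proof}

\end{document}
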